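# The optimal recovery error of compressed sensing with smooth generative functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative function $g:\mathcal U^k\to\mathbb R^n$ that represents a class of signals with distortion $\delta$ can be used to recover them from $m\ll n$ linear measurements, by searching its range for the best fit. For Lipschitz $g$, Peng, Jalali and Yuan proved a noiseless error bound of almost $\delta^{1-k/m}$, and a noisy bound that diverges as $\delta\to0$. In this paper, the optimal error is determined for every order of smoothness $s\ge1$. Let $\sigma^2$ be the noise variance, let $\epsilon^2=\sigma^2+\delta^2$, and let $\Lambda$ bound the normalized Lipschitz and order-$s$ Hölder constants of $g$. For every $m>k$, least squares with Gaussian measurements has error of order at most
$$\delta+\epsilon\sqrt{\Big(1+\frac{\Lambda^2}{\theta\epsilon^2}\Big)^{\theta}-1},\qquad \theta=\frac{k}{k+s(m-k)}.$$
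If $n\ge 2m$, no decoder does better in the worst case. The constants in both directions depend only on $s$. The resulting exponent $1-\theta$ exceeds $1-k/m$ whenever $s>1$, with no injectivity or reach assumption. For analytic $g$ and fixed dimensions, the optimal error is shown to be of order $\epsilon(\ln\frac1\epsilon)^{k/(m-k)}$.

## I. Introduction

### A. Problem statement

In compressed sensing (CS), a signal $x\in\mathbb R^n$ is observed through $y=Ax+z$, where $A\in\mathbb R^{m\times n}$ has fewer rows than columns and $z$ is noise. Recovery requires a model of the signal. Bora et al. [1] proposed to use a trained generative function (GF) $g$ with $k$ inputs as this model, and to return the point in its range that best explains $y$. They showed that $O(k\log L)$ Gaussian measurements suffice at a fixed accuracy when $g$ is $L$-Lipschitz.

Peng, Jalali and Yuan [2] asked what the same method achieves when $m$ is only a constant multiple of $k$. Their main theorem shows that, without noise, the error still vanishes with the representation error $\delta$, at a rate approaching $\delta^{1-k/m}$. The exponent $1-k/m$ also appears in the theory of random projections, where it cannot be improved using the box dimension of the signal set alone [3].

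Many GFs, including the sigmoid networks used in [2], are much smoother than a general Lipschitz function. Their ranges may nevertheless cross themselves and have singular points, so recovery results for embedded manifolds do not apply. We determine how much the extra smoothness helps, for all values of the noise level, the representation error and $m>k$. For example, let $m=2k$ and let $\epsilon$ be the combined level of noise and representation error. As $\epsilon\to0$, the optimal error is of order

- $\epsilon^{1/2}$ for Lipschitz GFs,
- $\epsilon^{s/(s+1)}$ for GFs with $s$ bounded derivatives,
- $\epsilon\ln(1/\epsilon)$ for analytic GFs.

Least squares attains all of these rates without knowing the smoothness or the noise level.

### B. Notations

We write $\|\cdot\|$ for Euclidean norms and for the induced norms of linear and multilinear maps, and $\mathcal B(x,r)$ for a closed ball. The packing number $\mathcal M(\mathcal T,t)$ is the largest size of a subset of $\mathcal T$ whose pairwise distances are at least $t$. The letter $C$ denotes an absolute constant, at least $1$, whose value may change. The positive constants $C_s$ and $c_s$ depend only on $s$.

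### C. Paper organization

Section II states the main theorem and its converse, and Section III treats analytic GFs. Earlier work is discussed in Section IV. Section V contains the proofs, and Section VI concludes.

## II. Recovery using smooth GFs

Let $\mathcal U$ be a compact interval, and let $R>0$ be the diameter of $\Omega=\mathcal U^k$. The signals that $g:\Omega\to\mathbb R^n$ represents with distortion $\delta\ge0$ form the set
$$\mathcal Q_\delta(g)=\Big\{x\in\mathbb R^n:\ \min_{u\in\Omega}\tfrac1{\sqrt n}\|g(u)-x\|\le\delta\Big\}.$$
We observe $y=Ax+z$, where $z\sim\mathcal N(0,\sigma^2I_m)$ is independent of $A$. We put $\epsilon=\sqrt{\sigma^2+\delta^2}$ and assume $\epsilon>0$. As in [1], [2], the estimate is
$$\hat x=g(\hat u),\qquad \hat u\in\operatorname*{argmin}_{u\in\Omega}\|Ag(u)-y\|,\tag{1}$$
with ties broken arbitrarily.

**Definition 1.** Let $\Lambda>0$ and $s=\ell+\alpha\ge1$, where $\ell$ is an integer and $\alpha\in(0,1]$. A GF is *$(s,\Lambda)$-smooth* if it is $\ell$ times continuously differentiable and
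$$\tfrac1{\sqrt n}\|D^\ell g(u)-D^\ell g(v)\|\le\Lambda R^{-s}\|u-v\|^\alpha\qquad(u,v\in\Omega).$$
The class $\mathcal G_s(\Lambda)$ consists of the GFs that are both $(s,\Lambda)$-smooth and $(1,\Lambda)$-smooth.

The $L$-Lipschitz GFs of [2] form the class $\mathcal G_1(LR/\sqrt n)$. Define
$$\theta=\frac{k}{k+s(m-k)},\qquad \rho_*=\epsilon\sqrt{\Big(1+\frac{\Lambda^2}{\theta\epsilon^2}\Big)^\theta-1}.\tag{2}$$

**Theorem 1.** *Let $m>k$, and let the entries of $A$ be i.i.d. $\mathcal N(0,\frac1n)$. Let $g$ be $(s,\Lambda)$-smooth, and fix $x\in\mathcal Q_\delta(g)$. Then, for every $\rho>0$,*
$$\mathbb P\Big(\tfrac1{\sqrt n}\|\hat x-x\|>\delta+\rho\Big)\le C^k\Big(s+\Big(\frac\Lambda\rho\Big)^{1/s}\Big)^k\Big(1+\frac{\rho^2}{C\epsilon^2}\Big)^{-\frac{m-k}2}.\tag{3}$$
*If $g\in\mathcal G_s(\Lambda)$, then for every $\lambda\ge1$, with probability at least $1-\lambda^{-k}$,*
$$\tfrac1{\sqrt n}\|\hat x-x\|\le\delta+C_s\lambda^s\rho_*.\tag{4}$$

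The proof is given in Section V-A.

The converse applies to every *decoder*, that is, every measurable function of $(A,y)$. A decoder may depend on $g$, $\sigma$ and $\delta$. Call a random matrix $A$ *admissible* if $\mathbb P(\|A\|>10)\le0.01$. For $n\ge2m$, this includes the Gaussian matrix of Theorem 1 and every matrix with orthonormal rows.

**Theorem 2.** *Let $m>k$ and $n\ge2m$, and let $A$ be admissible. For all $s,\Lambda,\sigma,\delta$ there is a $g\in\mathcal G_s(\Lambda)$ with the following property. For every decoder $\hat x$, some $x\in\mathcal Q_\delta(g)$ satisfies*
$$\mathbb P\Big(\tfrac1{\sqrt n}\|\hat x-x\|>c_s(\delta+\rho_*)\Big)\ge\frac12.$$

The proof is given in Section V-B. The two theorems identify $\delta+\rho_*$ as the minimax error, up to factors that do not depend on $k,m,n,\sigma,\delta$ or $\Lambda$. The next corollary puts the upper bound in a form that is easier to compare with [2].

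**Corollary 1.** *In the setting of Theorem 1, let $g\in\mathcal G_s(\Lambda)$ and $p\in(0,1)$. With probability at least $1-p$,*
$$\tfrac1{\sqrt n}\|\hat x-x\|\le\delta+C_s\,p^{-s\theta/k}\Lambda^\theta\epsilon^{1-\theta}.$$

*Proof.* The range of $g/\sqrt n$ has diameter at most $\Lambda$, so the probability in (3) is zero for $\rho\ge\Lambda$. For $\rho<\Lambda$ it is at most
$$(C(s+1))^k(\Lambda/\rho)^{k/s}(\sqrt C\epsilon/\rho)^{m-k}\le\big(C_s\Lambda^\theta\epsilon^{1-\theta}/\rho\big)^{k/(s\theta)}.\qquad\blacksquare$$

*Remark 1.* Let $m=\eta k$. Theorem 1 of [2] requires $\eta>2$, and its bound contains the term $4\sigma\delta^{-2/\eta}\sqrt{k\ln(1/\delta)/m}$, which diverges as the GF becomes exact. The bound (4) holds for every $\eta>1$ and only improves as $\delta$ decreases.

For $\sigma=0$, the bound of [2] is of order $\delta^{1-\upsilon-1/\eta}$, with failure probability about $\delta^{\upsilon k}$, where $\upsilon>0$ is a free parameter. Under the same hypothesis and at the same confidence, Corollary 1 gives the larger exponent $1-(1+\upsilon)/\eta$. (For $s=1$ our proof allows any compact $\mathcal U$.) At a fixed confidence and general $s$, the exponent is
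$$1-\theta=1-\frac1{1+s(\eta-1)}.$$

*Remark 2.* Put $\mu=\theta\ln(1+\Lambda^2/(\theta\epsilon^2))$, so that $\rho_*=\epsilon\sqrt{e^\mu-1}$. When $\mu>1$, measurements are scarce and $\rho_*$ is of order $\Lambda^\theta\epsilon^{1-\theta}$. When $\mu\le1$, it is of order $\epsilon\sqrt\mu$. In the second regime the noise is averaged out, and the right side of (4) tends to $\delta$ as $m$ grows.

## III. Recovery using analytic GFs

The exponent $1-\theta$ tends to one as $s\to\infty$. For analytic GFs, the remaining loss is exactly a power of a logarithm.

**Definition 2.** A GF is *$(a,M)$-analytic* if it extends holomorphically to $\{w\in\mathbb C^k:\operatorname{dist}(w,\Omega)<aR\}$ and satisfies $\|g(w)\|\le\sqrt nM$ there.

**Theorem 3.** *Let $m>k$.*

*(i) Let $g$ be $(a,M)$-analytic, let $A$ be as in Theorem 1, and fix $x\in\mathcal Q_\delta(g)$. For every $\lambda\ge1$, with probability at least $1-\lambda^{-k}$, the estimate (1) satisfies*
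$$\tfrac1{\sqrt n}\|\hat x-x\|\le C\epsilon\Big[C\lambda\Big(1+\frac1a\Big)\ln\Big(3+\frac M\epsilon\Big)\Big]^{\frac k{m-k}}.$$

*(ii) Fix $k$, $m$, $a$ and $n\ge2m$, and let $A$ be admissible. There is a $c=c(k,m,a)>0$ such that, whenever $M/\epsilon$ is large enough, some $(a,M)$-analytic $g$ has the following property. For every decoder $\hat x$, some $x\in\mathcal Q_\delta(g)$ satisfies*
$$\mathbb P\Big(\tfrac1{\sqrt n}\|\hat x-x\|>c\,\epsilon\Big(\ln\frac M\epsilon\Big)^{\frac k{m-k}}\Big)\ge\frac12.$$

The proof is given in Section V-C.

*Remark 3.* Consider a network with weight matrices $W_i$, arbitrary biases, and the activation $1/(1+e^{-t})$ in every layer. Put $L=\prod_i\max(1,\|W_i\|)$. On the strip $|\operatorname{Im}t|\le\pi/2$, the activation and its derivative have modulus at most one, so the activation does not increase $|\operatorname{Im}t|$. The network is therefore $(1/(LR),1)$-analytic. By Theorem 3, error $O(\epsilon)$ is achieved with
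$$m=O\big(k\ln(2+LR)+k\ln\ln(3+1/\epsilon)\big)$$
measurements, whatever the widths. The Lipschitz bound of [1] grows like $k\ln(1/\epsilon)$.

## IV. Related work

The estimate (1) was introduced in [1]. Liu and Scarlett [4] and Kamath, Karmalkar and Price [5] showed that the number of measurements required in [1] has the optimal order for Lipschitz GFs. Recovery from a number of measurements close to the dimension of the signal set goes back to analog compression [6] and compression-based CS [7], and [2] continues that line.

The closest results on exponents concern random projections. For a set of box dimension $k$, Hunt and Kaloshin [8] obtain a Hölder inverse with any exponent below $1-2k/m$. Barański, Gutman and Śpiewak [3] obtain any pointwise exponent below $1-k/m$, and show that this threshold is optimal in terms of box dimension. They also obtain every exponent below one when the Assouad dimension is less than $m$. Thus, for $s=1$, the exponent in Theorem 1 is the endpoint of the range found in [2], [3]. To our knowledge, the rates for $s>1$ and for analytic GFs, and the matching converses, have not appeared before.

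Linear stability is known under other structural assumptions. Eftekhari and Wakin [9] treat embedded manifolds with positive reach. Scott, Plan and Yılmaz [10] treat networks with piecewise-linear hidden layers and a sigmoid output, and leave smooth hidden activations for future work. Their guarantee is uniform over unsaturated signals. Ours, like that of [2], concerns a fixed signal.

Several ideas in our proofs come from elsewhere. Bounding the local complexity of a smooth map through its Taylor polynomials is Yomdin's method [11], [12]. Zhang and Kileel [13] bound covering numbers of polynomial images with an extra factor $n^{O(k)}$. To keep $n$ out of our constants, we prove the version we need by a standard comparison of Lelong's inequality with Monge–Ampère mass [14]. Placing separated pieces in the range of a GF is the approach of [4], [5]. We combine it with Arimoto's strong converse argument [15] and with posterior sampling, which was used for CS in [16].

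## V. Proofs

Throughout this section we divide $g$, $x$ and $\hat x$ by $\sqrt n$ and put $G=\sqrt nA$. Then $y=Gx+z$, and the factors $\sqrt n$ disappear from the definitions and error bounds. We write $\mathcal S=g(\Omega)$.

The first three lemmas collect known facts. For Lemmas 1 and 2, see [17], [18].

**Lemma 1.** *For $\tau>0$, we have $\mathbb P(\chi_j^2\le\tau^2j)\le(\sqrt e\,\tau)^j$. Also, $\mathbb P(\chi_j^2>9j)\le e^{-2j}$. The norm of an $i\times j$ standard Gaussian matrix exceeds $\sqrt i+\sqrt j+\tau$ with probability at most $e^{-\tau^2/2}$.*

**Lemma 2** (Dudley's bound, concentration and matrix deviation). *Let $\mathcal T\subset\mathcal B(0,r)$ be nonempty, let $\nu>0$, and put $w=\int_0^r\sqrt{\ln\mathcal M(\mathcal T,t)}\,dt$. Let $\gamma$ be a standard Gaussian vector and $G$ a standard Gaussian matrix with $m$ rows. The inequalities*
$$\sup_{v,v'\in\mathcal T}\langle\gamma,v-v'\rangle\le C(w+r\sqrt\nu),\qquad \sup_{v\in\mathcal T}\big|\|Gv\|-\sqrt m\|v\|\big|\le C(w+r\sqrt\nu)$$
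*fail with probabilities at most $e^{-\nu}$ and $2e^{-\nu}$, respectively.*

**Lemma 3.**

*(a) (Lelong; [14, Ch. III].) A closed $k$-dimensional complex submanifold of $\mathbb C^p$ has $2k$-dimensional volume at least $\pi^k\tau^{2k}/k!$ in the open ball of radius $\tau$ about any of its points.*

*(b) (Taylor; [19, Sec. 5.6].) Let $\psi$ be continuous and plurisubharmonic on $\mathbb C^k$, with $\psi(w)\le b\ln(1+\|w\|)+O(1)$. Then its total Monge–Ampère mass is at most $(2\pi b)^k$. In particular, if $\psi$ is $C^2$ on an open set $\mathcal O$, then*
$$\int_{\mathcal O}\det\Big(\frac{\partial^2\psi}{\partial w_i\partial\bar w_j}\Big)\le\frac{(\pi b/2)^k}{k!}.$$

### A. Proof of Theorem 1

We first count separated points of $\mathcal S$ inside a small ball. We then show that this local count controls the error of (1).

**Lemma 4.** *Let $P:\mathbb R^k\to\mathbb R^p$ be a polynomial map of degree at most $d$, where $d\ge1$. For every $x$ and $0<t\le r$,*
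$$\mathcal M\big(P(\mathbb R^k)\cap\mathcal B(x,r),t\big)\le(72dr/t)^k.$$

*Proof.* We may take $x=0$ and $r=1$. Let $P(u_1),\dots,P(u_N)$ be $t$-separated points of the unit ball, and put $\tau=t/2\le1/2$. Define $F(w)=(\lambda w,P(w))$ on $\mathbb C^k$, with $\lambda>0$ so small that $\|F(u_i)\|\le3/2$ for all $i$. Then $F$ maps $\mathbb C^k$ biholomorphically onto a closed complex submanifold $\mathcal Z$.

The open balls of radius $\tau$ about the real points $F(u_i)$ are disjoint, and they lie in
$$\mathcal T=\{\zeta\in\mathbb C^{k+p}:\ \|\zeta\|<2,\ \|\operatorname{Im}\zeta\|<\tau\}.$$
Lemma 3(a) gives
$$\int_{F^{-1}(\mathcal T)}\det(DF^*DF)=\operatorname{vol}_{2k}(\mathcal Z\cap\mathcal T)\ge N\pi^k\tau^{2k}/k!.\tag{5}$$

The function $\phi_0(\zeta)=(\tau^2+\|\operatorname{Im}\zeta\|^2)^{1/2}$ is convex, hence plurisubharmonic. Its complex Hessian is one quarter of its real Hessian in $\operatorname{Im}\zeta$. The complex Hessian is therefore at least $\tau^2I/(4\phi_0^3)$, which is at least $I/(12\tau)$ on $\mathcal T$. Set
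$$\phi(\zeta)=\begin{cases}\max\{\phi_0(\zeta),\,6\ln(\|\zeta\|/2)\},&\|\zeta\|<4,\\ 6\ln(\|\zeta\|/2),&\|\zeta\|\ge4.\end{cases}$$
On $\|\zeta\|=4$ we have $\phi_0\le\sqrt{16.25}<6\ln2$. Hence $\phi$ is continuous and plurisubharmonic. It equals $\phi_0$ on $\mathcal T$.

Apply Lemma 3(b) to $\psi=\phi\circ F$, with $b=6d$. On $F^{-1}(\mathcal T)$, the complex Hessian of $\psi$ has determinant at least $(12\tau)^{-k}\det(DF^*DF)$. With (5), this yields $(12\tau)^{-k}N\pi^k\tau^{2k}\le(3\pi d)^k$, that is, $N\le(36d/\tau)^k$. ∎

**Lemma 5.** *Let $\rho,h>0$ and $d\ge1$. Suppose that for each $u_0\in\Omega$ there is a polynomial map $P$ of degree at most $d$ such that $g-P$ is $(\rho/h)$-Lipschitz on $\Omega\cap\mathcal B(u_0,h)$. Then, with $K=230d(1+2R/h)$,*
$$\mathcal M(\mathcal S\cap\mathcal B(x,r),t)\le(Kr/t)^k\qquad\text{for all }x,\ r\ge\rho,\ 0<t\le r.\tag{6}$$

*Proof.* Cover $\Omega$ by at most $(1+2R/h)^k$ cells $\Omega\cap\mathcal B(u_0,h)$ with $u_0\in\Omega$. On one cell, add a constant to $P$ so that $P(u_0)=g(u_0)$. Then $\|g-P\|\le\rho$ on the cell.

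Put $F(u)=\big(\frac\rho h(u-u_0),P(u)\big)$. For $u,v$ in the cell,
$$\|g(u)-g(v)\|\le\|P(u)-P(v)\|+\tfrac\rho h\|u-v\|\le\sqrt2\,\|F(u)-F(v)\|.$$
Moreover, $g(u)\in\mathcal B(x,r)$ implies $F(u)\in\mathcal B((0,x),\sqrt5r)$. By Lemma 4, the cell contributes at most $(72\sqrt{10}\,dr/t)^k\le(230dr/t)^k$ points to any $t$-separated subset of $\mathcal S\cap\mathcal B(x,r)$. ∎

A net argument with a uniform bound on the discretization error would lose a logarithm or a power of $n$. The next lemma avoids this by estimating the small-ball event and the discretization error jointly.

**Lemma 6.** *Let $G$ be a standard Gaussian matrix with $m\ge k$ rows. Let $\mathcal T$ be a set of vectors of norm at least $r>0$, with $\mathcal M(\mathcal T,2^{-j}t)\le N_02^{jk}$ for all integers $j\ge0$. For every fixed vector $b_0$ with $\|b_0\|\le t$,*
$$\mathbb P\Big(\inf_{v\in\mathcal T}\|Gv\|\le\|Gb_0\|\Big)\le N_0(Ct/r)^m.$$

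*Proof.* Let $\|v\|=1$, $\|b\|\le1$, $\tau_1>0$ and $\tau_2\ge0$. Gaussian integration gives
$$\mathbb E\exp\Big(-\frac{\|Gv\|^2}{2\tau_1^2}+\frac{\|Gb\|^2}4\Big)=\Big[(1+\tau_1^{-2})\Big(1-\frac{\|b\|^2}2\Big)+\frac{\langle v,b\rangle^2}{2\tau_1^2}\Big]^{-m/2}\le(2\tau_1^2)^{m/2}.$$
By Markov's inequality,
$$\mathbb P\big(\|Gv\|\le\tau_1\sqrt m,\ \|Gb\|\ge\tau_2\sqrt m\big)\le\big(\sqrt{2e}\,\tau_1e^{-\tau_2^2/4}\big)^m.\tag{7}$$

Let $\mathcal T_j$ be a maximal $2^{-j}t$-separated subset of $\mathcal T$. For $j\ge1$, give each point of $\mathcal T_j$ a parent in $\mathcal T_{j-1}$ within distance $2^{1-j}t$, and call their difference a *link of level $j$*. Each link descends from a root $v_0\in\mathcal T_0$. Attach $b_0$ to every root as its link of level $0$. There are at most $N_02^{jk}$ pairs consisting of a root and one of its links of level $j$.

For a root $v_0$, define
$$Z(v_0)=\max\Big\{\frac{\|Gb\|}{2^{1-j}t\sqrt m}-2j:\ j\ge0,\ b\text{ is a link of }v_0\text{ of level }j\Big\}.$$
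The maximum exists because the terms of level $j$ are at most $\|G\|/\sqrt m-2j$. It is nonnegative because of the link of level $0$. Every descendant $v$ of $v_0$, including $v_0$ itself, satisfies
$$\|Gv\|-\|Gb_0\|\ge\|Gv_0\|-t\sqrt m\sum_{j\ge0}2^{1-j}(Z(v_0)+2j)=\|Gv_0\|-t\sqrt m\,(4Z(v_0)+8).$$

The union of the sets $\mathcal T_j$ is dense in $\mathcal T$, and there are finitely many roots. On the event in the lemma, the right side is therefore nonpositive for some root. For that root put $i=\lfloor Z(v_0)\rfloor$. Then $\|Gv_0\|\le(4i+12)t\sqrt m$, and one of its links $b$, of some level $j$, satisfies $\|Gb\|\ge(i+2j)2^{1-j}t\sqrt m$.

By (7), a union bound and $k\le m$, the probability of the event is at most
$$N_0\Big(\frac tr\Big)^m\sum_{i,j\ge0}\Big(\sqrt{2e}\,(4i+12)\,2^je^{-i^2/4-j^2}\Big)^m.$$
The series converges for $m=1$. In general it is at most the $m$th power of its value at $m=1$. ∎

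**Lemma 7.** *Let $G$ be standard Gaussian with $m>k$ rows, and let $x\in\mathcal Q_\delta(g)$. If (6) holds for some $\rho>0$ and $K\ge3$, then*
$$\mathbb P(\|\hat x-x\|>\delta+\rho)\le(CK)^k\Big(1+\frac{\rho^2}{C\epsilon^2}\Big)^{-(m-k)/2}.$$

*Proof.* Put $E=\|\hat x-x\|$, and fix $\tilde x\in\mathcal S$ with $\|\tilde x-x\|\le\delta$.

*Large errors.* Write $z=\sigma\gamma$, with $\gamma$ standard Gaussian and independent of $G$. The matrix $G'=[G,\gamma]$ is standard Gaussian, and $Gv-y=G'(v-x,-\sigma)$ for every $v$. For $r\ge\max(\rho,\epsilon)$, apply Lemma 6 to $G'$ with
$$\mathcal T=\{(v-x,-\sigma):v\in\mathcal S,\ r<\|v-x\|\le2r\},\quad b_0=(\tilde x-x,-\sigma),\quad t=\epsilon.$$
By (6) we may take $N_0=(2Kr/\epsilon)^k$. The residual of $\hat x$ is at most that of $\tilde x$, so $\mathbb P(r<E\le2r)\le(2K)^kC^m(\epsilon/r)^{m-k}$. Summing over $r,2r,4r,\dots$ gives an absolute constant $C_1\ge1$ such that
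$$\mathbb P(E>r)\le(C_1K)^k(C_1\epsilon/r)^{m-k}\qquad\text{for }r\ge\max(\rho,\epsilon).\tag{8}$$
Put $q=3C_1$. If $\rho\ge q\epsilon$, then $(\rho/(C_1\epsilon))^2\ge1+\rho^2/(2C_1^2\epsilon^2)$, and (8) with $r=\rho$ proves the lemma.

*Small errors.* Now let $\rho<q\epsilon$. Put $\nu=cm\rho^2/\epsilon^2$, where the absolute constant $c\le q^{-2}$ is chosen below. Thus $\nu\le m$. Since $e^{-\nu}\le(1+2c\rho^2/\epsilon^2)^{-m/2}$, it suffices to bound the probability by $(CK)^ke^{-\nu}$. We may therefore assume $\nu\ge k\ln K\ge1$. By (8),
$$\mathbb P(E>q\epsilon)\le(3C_1K)^ke^{-\nu}.\tag{9}$$

Let $r_i=2^i(\delta+\rho)$ and $\mathcal T_i=(\mathcal S-x)\cap\mathcal B(0,r_i)$. By (6), the entropy integral of $\mathcal T_i$ is at most $Cr_i\sqrt{k\ln K}\le Cr_i\sqrt\nu$. For each $i\ge1$, apply Lemma 2 to $\mathcal T_i$ with parameter $i\nu$. Use it both for $G$ and for $G^Tz$, which has law $\mathcal N(0,\|z\|^2I)$ given $z$. Also require $\|z\|\le3\sigma\sqrt m$. All these inequalities hold outside an event of probability at most
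$$3\sum_{i\ge1}e^{-i\nu}+e^{-2m}\le6e^{-\nu}.$$

Suppose they hold and that $\delta+\rho<E\le q\epsilon$. Choose $i\ge1$ with $r_{i-1}<E\le r_i$. Both $\hat x-x$ and $\tilde x-x$ belong to $\mathcal T_i$, and $r_i<2E$. Hence, with $\tau=C_2\sqrt{i\nu/m}$ for an absolute constant $C_2$,
$$\|G(\hat x-x)\|\ge\sqrt m(1-\tau)E,\quad\|G(\tilde x-x)\|\le\sqrt m(\delta+\tau E),\quad\langle z,G(\hat x-\tilde x)\rangle\le m\tau\sigma E.$$
The optimality of $\hat x$ gives
$$\|G(\hat x-x)\|^2\le\|G(\tilde x-x)\|^2+2\langle z,G(\hat x-\tilde x)\rangle.$$
If $\tau\le1$, substitution yields $E^2-\delta^2\le2\tau E(E+\delta+\sigma)$. For $\tau>1$ this inequality is trivial. Since $E^2-\delta^2\ge E(E-\delta)$, we obtain
$$2^{i-1}\rho<E-\delta\le2\tau(q+2)\epsilon=2C_2(q+2)\sqrt{ci}\,\rho.$$
Choose $c$ so that $2C_2(q+2)\sqrt c\le1$. As $\sqrt i\le2^{i-1}$, this is a contradiction. Thus $\mathbb P(\delta+\rho<E\le q\epsilon)\le6e^{-\nu}$, and (9) completes the proof. ∎

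*Proof of (3).* Let $P$ be the Taylor polynomial of $g$ of degree $\ell$ at $u_0$. If $\ell\ge1$, Taylor's formula gives
$$\|D(g-P)\|\le\Lambda R^{-s}h^{s-1}/(\ell-1)!$$
on the convex set $\Omega\cap\mathcal B(u_0,h)$. Since $s\le\ell+1\le2s$,
$$(\ell-1)!\ge\frac{(\ell+1)!}{2^{\ell+1}}\ge\Big(\frac{\ell+1}{2e}\Big)^{\ell+1}\ge\Big(\frac s{30}\Big)^s.$$
So $g-P$ has Lipschitz constant at most $h^{-1}\Lambda(30h/(sR))^s$ on that set. This also holds for $\ell=0$, where $s=1$.

Take $h=\frac{sR}{30}(\rho/\Lambda)^{1/s}$ and $d=\max(\ell,1)\le s$. Lemma 5 gives (6) with $K=230(s+60(\Lambda/\rho)^{1/s})$, and Lemma 7 gives (3).

*Proof of (4).* Let $\rho_0\in(0,\Lambda)$ be the unique solution of
$$(\Lambda/\rho_0)^{k/s}=(1+\rho_0^2/\epsilon^2)^{(m-k)/2}.\tag{10}$$
In terms of the increasing function $f(t)=t(1+t)^{1/\theta-1}$, this reads $f(\rho_0^2/\epsilon^2)=\Lambda^2/\epsilon^2$. For $t_*=\rho_*^2/\epsilon^2$, definition (2) gives
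$$\frac{\Lambda^2}{\epsilon^2}=\int_0^{t_*}(1+t)^{1/\theta-1}dt\in[f(t_*/2),f(t_*)].$$
Therefore
$$\rho_*/\sqrt2\le\rho_0\le\rho_*.\tag{11}$$

Take $\rho=C_s\lambda^s\rho_0$, where $C_s=(C(s+1))^s$ and $C$ is the constant in (3). If $\rho\ge\Lambda$, then $\|\hat x-x\|\le\delta+\rho$, because $\mathcal S$ has diameter at most $\Lambda$. Otherwise, by (10), the right side of (3) is at most
$$\lambda^{-k}(\Lambda/\rho_0)^{k/s}(1+\rho_0^2/\epsilon^2)^{-(m-k)/2}=\lambda^{-k}.$$
With (11), this proves (4). ∎

### B. Proof of Theorem 2

Fix an admissible $A$. Call $g$ *$r$-hard* if, for every decoder, some $x\in\mathcal Q_\delta(g)$ satisfies $\mathbb P(\|\hat x-x\|>r)\ge1/2$. Let $\mathcal V=[-k^{-1/2},k^{-1/2}]^k$, a subset of the unit ball.

The hard GFs will contain many parallel $k$-dimensional sheets in their range. The unknown position within a sheet uses up $k$ measurements, which leaves $m-k$ to identify the sheet.

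**Lemma 8.** *Let $m>k$ and $n\ge2m$.*

*(a) If $\delta>0$, every GF is $(\delta/100)$-hard.*

*(b) There is an absolute constant $C_3\ge1$ for which the following holds. Let $\rho>0$, $\rho\ge\delta$ and*
$$N\ge C_3^k(1+C_3\rho^2/\epsilon^2)^{(m-k)/2}.\tag{12}$$
*Let $\mathcal G$ be a class of GFs. Suppose that for all $c_1,\dots,c_N\in\mathcal B(0,C_3\rho)$ and all $B\in\mathbb R^{n\times k}$ with $\|B\|\le4\rho$, some $g\in\mathcal G$ satisfies*
$$\operatorname{dist}(c_j+Bv,\,g(\Omega))\le\frac{\min(\rho,\epsilon)}{C_3\sqrt n}\qquad(j\le N,\ v\in\mathcal V).\tag{13}$$
*Then $\mathcal G$ contains a $\rho$-hard GF.*

*Proof.* Choose, measurably in $A$, an $m\times n$ matrix $Q$ with orthonormal rows and $A=AQ^TQ$. The projection $Q_\perp=I-Q^TQ$ has rank $n-m\ge n/2$. Let $W\sim\mathcal N(0,\delta^2I_n/(100n))$ be independent of $(A,z)$. By Markov's inequality, $\mathbb P(\|W\|>\delta)\le0.01$.

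To prove that $g$ is $r$-hard, it suffices to find a random signal $X$, independent of $(A,z)$, such that every decoder satisfies
$$\mathbb P\big(X\in\mathcal Q_\delta(g),\ \|\hat x-X\|>r\big)\ge3/4.\tag{14}$$

(a) Take $X=g(u_0)+W$ for any $u_0\in\Omega$. Given $A$, the vector $Q_\perp W$ is independent of $y$. Among balls of a given radius, the centered one has the largest measure under a centered Gaussian law. Lemma 1 therefore gives
$$\mathbb P(\|\hat x-X\|\le\delta/100)\le\mathbb P(\|Q_\perp W\|\le\delta/100)\le\sqrt{200e}/100<0.24.$$
This proves (14).

(b) Put $\beta=2500$. Draw $c_j\sim\mathcal N(0,\beta^2\rho^2I_n/n)$ for $j\le N$, and a matrix $B$ with i.i.d. $\mathcal N(0,\rho^2/n)$ entries. Let $J$ be uniform on $\{1,\dots,N\}$, let $V$ be uniform on $\mathcal V$, and let $\xi\sim\mathcal N(0,\epsilon^2I_m/100)$. These variables are independent of each other and of $A$. Write $\omega=(c_1,\dots,c_N,B)$, and consider the auxiliary observation
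$$Y=\sqrt nQ(c_J+BV)+\xi.$$
Let $J'$ be a conditionally independent copy of $J$ given $(\omega,A,Y)$.

*Step 1: $J'$ rarely equals $J$.* Given $A$, the vectors $\mu_j=\sqrt nQc_j$ are i.i.d. $\mathcal N(0,\beta^2\rho^2I_m)$, and $H=\sqrt nQB/\rho$ is an independent standard Gaussian matrix. Given $(\omega,A)$ and $J=j$, the density of $Y$ is $p_j(y)=p(y-\mu_j)$, where $p$ is the density of $\rho HV+\xi$.

The density of $V$ is at most $(\sqrt{2\pi e}/2)^k\le3^k$ times that of $\mathcal N(0,I_k/k)$. Hence $p\le3^k\gamma_\Sigma$, where $\gamma_\Sigma$ is the centered Gaussian density with covariance
$$\Sigma=\frac{\epsilon^2}{100}I_m+\frac{\rho^2}kHH^T.$$
We have
$$\mathbb P(J=J'\mid\omega,A)=\frac1N\int\frac{\sum_jp_j^2}{\sum_jp_j}\le\frac1N\int\Big(\sum_jp_j^2\Big)^{1/2}.$$
Averaging over the $\mu_j$ and using Jensen's inequality,
$$\mathbb P(J=J'\mid H,A)\le\frac{3^k}{\sqrt N}\int\big(\mathbb E_{\mu_1}\gamma_\Sigma(y-\mu_1)^2\big)^{1/2}dy=\frac{3^k}{\sqrt N}\det(I+2\beta^2\rho^2\Sigma^{-1})^{1/4}.\tag{15}$$
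For the last identity, diagonalize $\Sigma$ and rescale. In one dimension, with $\mu\sim\mathcal N(0,t)$, we have $\mathbb E\gamma_1(y-\mu)^2=(4\pi)^{-1/2}\gamma_{t+1/2}(y)$. The square root of this function has integral $(1+2t)^{1/4}$.

Let $H_0$ consist of the first $k+1$ rows of $H$. Since $H^TH\succeq H_0^TH_0$,
$$\det(I+2\beta^2\rho^2\Sigma^{-1})\le\Big(1+\frac{200\beta^2\rho^2}{\epsilon^2}\Big)^{m-k}\,\frac{\det(H_0^TH_0+2\beta^2kI_k)}{\det(H_0^TH_0)}.\tag{16}$$
With probability at least $0.99$, we have $\operatorname{tr}(H_0^TH_0)\le200k^2$. The numerator in (16) is then at most $((200+2\beta^2)k)^k$, by the arithmetic–geometric mean inequality.

The denominator is distributed as a product of independent variables $\chi^2_2,\dots,\chi^2_{k+1}$. Since $\mathbb E\chi_i^{-1}=\mathbb E\chi_i/(i-1)\le2/\sqrt i$, we have $\mathbb E\det(H_0^TH_0)^{-1/2}\le(4e/k)^{k/2}$. So the denominator is at least $10^{-4}(k/(4e))^k$ with probability at least $0.99$.

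On these two events the ratio in (16) is at most $C^k$. If $C_3$ is large enough, (12) then makes (15) at most $0.01$. Thus $\mathbb P(J=J')\le0.03$.

*Step 2: choice of $g$.* The posterior weights of $J$ are proportional to $p(Y-\mu_j)$. Hence, given $A$, the pair $(J,J')$ is independent of the vectors $Q_\perp c_j$. For $i\ne j$, the variable $\|Q_\perp(c_i-c_j)\|^2$ has the law of $2\beta^2\rho^2\chi^2_{n-m}/n$. By Lemma 1,
$$\mathbb P(\|c_J-c_{J'}\|\le14\rho)\le0.03+14\sqrt e/\beta\le0.04.$$
Let $\Pi(\omega)$ be the conditional probability of this event given $\omega$. Then $\mathbb E\sqrt{\Pi}\le0.2$.

Call an index $j$ *bad* if $\|c_j\|>10\beta\rho$. Let $\iota(\omega)$ be the fraction of bad indices plus the indicator of $\{\|B\|>4\rho\}$. Markov's inequality and Lemma 1 give $\mathbb E\iota\le0.02$. From now on, fix $\omega$ with
$$\sqrt{\Pi(\omega)}+\iota(\omega)\le0.22.\tag{17}$$
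In particular $\|B\|\le4\rho$. Take $C_3\ge10\beta$. Applying the hypothesis with the bad $c_j$ replaced by zero, choose $g\in\mathcal G$ that satisfies (13) for every index that is not bad.

Every possibly randomized estimate $T$ based on $(A,Y)$ satisfies
$$\mathbb P(\|T-c_J\|\le7\rho)\le\sqrt{\Pi(\omega)}.\tag{18}$$
Indeed, $J$ and $J'$ are i.i.d. given $(A,Y,T)$. By Jensen's inequality, the square of the left side is at most the probability that both $c_J$ and $c_{J'}$ lie within $7\rho$ of $T$.

*Step 3: the actual measurements.* If $J$ is not bad, choose $\Delta=\Delta(J,V)$ measurably so that $c_J+BV+\Delta$ is a point of $g(\Omega)$ nearest to $c_J+BV$. Otherwise put $\Delta=0$. Let
$$X=c_J+BV+\Delta+W,$$
with $J,V,W,A,z$ independent. Except with probability $\iota(\omega)+0.01$, we have $X\in\mathcal Q_\delta(g)$ and $\|X-c_J\|\le6\rho$.

When $\|A\|\le10$, the noise can be realized as $z=AQ^T\xi_1+z'$. Here, given $A$, the vectors
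$$\xi_1\sim\mathcal N(0,\sigma^2I_m/100),\qquad z'\sim\mathcal N\big(0,\sigma^2(I_m-AA^T/100)\big)$$
are independent. The vector $\sqrt nQW+\xi_1$ has law $\mathcal N(0,\epsilon^2I_m/100)$ given $A$, so we may use it as $\xi$. Then
$$y=\sqrt nAX+z=AQ^T(Y+\sqrt nQ\Delta)+z'.$$

Given $(A,J,V,z')$, the vector $Y$ is Gaussian with covariance $\epsilon^2I_m/100$, and the shift $\sqrt nQ\Delta$ has norm at most $\epsilon/C_3$. Removing the shift changes the joint law of $(A,J,y)$ by at most $5/C_3\le0.01$ in total variation. Without the shift, a decoder is a randomized estimate based on $(A,Y)$. By (18) and admissibility,
$$\mathbb P(\|\hat x-c_J\|\le7\rho)\le\sqrt{\Pi(\omega)}+0.02.$$
Together with (17), this proves (14) with $r=\rho$. ∎

We now prove Theorem 2. Rescaling the input, assume $\mathcal U=[0,1]$, so that $R=\sqrt k$. Put $\rho=\kappa\rho_0$, where $\rho_0$ solves (10) and $\kappa>0$ depends only on $s$. By (11), it suffices to find a $((\delta+\rho)/200)$-hard member of $\mathcal G_s(\Lambda)$. If $\rho<\delta$, Lemma 8(a) provides one. So assume $\rho\ge\delta$.

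Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $0<h\le R/4$, let $u_1,\dots,u_N$ be a maximal $5h$-separated subset of $[\frac14,\frac34]^k$. The unit ball has volume at most $(2\pi e/k)^{k/2}$, so comparing volumes gives $N\ge(R/(42h))^k$. Given $c_j$ and $B$ as in Lemma 8(b), define
$$g(u)=\sum_{j=1}^N\varphi\Big(\frac{\|u-u_j\|^2}{h^2}\Big)\Big(c_j+B\,\frac{u-u_j}h\Big).$$
The summands have disjoint supports. For $v\in\mathcal V$ we have $u_j+hv\in\Omega$ and $g(u_j+hv)=c_j+Bv$, so (13) holds.

On $\|v\|\le2$, the first two derivatives of $v\mapsto\|v\|^2$ have norm at most $4$, and the higher ones vanish. The chain and product rules therefore give $\|D^ig\|\le C_s\rho h^{-i}$ for $0\le i\le\ell+1$, with $C_s$ independent of the dimensions. Using $\min(1,t)\le t^\alpha$, we obtain a constant $b_s$, depending only on $s$, with
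$$\|Dg\|\le b_s\rho/h,\qquad\|D^\ell g(u)-D^\ell g(v)\|\le b_s\rho h^{-s}\|u-v\|^\alpha.$$

Choose $h=R(b_s\rho/\Lambda)^{1/s}$. Since $\rho_0<\Lambda$, we have $h\le R/4$ for small $\kappa$. Then $b_s\rho h^{-s}=\Lambda R^{-s}$ and $b_s\rho/h\le\Lambda/R$, so $g\in\mathcal G_s(\Lambda)$. Finally, by (10),
$$N\ge\big(42(b_s\kappa)^{1/s}\big)^{-k}\Big(1+\frac{\rho^2}{\kappa^2\epsilon^2}\Big)^{(m-k)/2}.$$
This implies (12) when $\kappa$ is small enough in terms of $s$. Lemma 8(b) now gives a $\rho$-hard member of $\mathcal G_s(\Lambda)$. ∎

### C. Proof of Theorem 3

(i) Put $h=aR/4$, and let $P$ be the Taylor polynomial of $g$ of degree $d$ at $u_0\in\Omega$. By Cauchy's estimate on complex lines, the homogeneous term of degree $j$ has norm at most $M2^{-j}$ on the complex ball of radius $2h$ about $u_0$. Hence $\|g-P\|\le M2^{-d}$ on that ball. A second application of Cauchy's estimate shows that $g-P$ is $(M2^{-d}/h)$-Lipschitz on the ball of radius $h$.

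Take $d=\lceil\log_2(3+M/\epsilon)\rceil$. For every $\rho\ge\epsilon$, Lemmas 5 and 7 give
$$\mathbb P(\|\hat x-x\|>2\rho)\le K_0^k(C\epsilon/\rho)^{m-k},\qquad K_0=C(1+1/a)\ln(3+M/\epsilon).$$
The choice $\rho=C\epsilon(\lambda K_0)^{k/(m-k)}$ proves (i).

(ii) Assume again that $\mathcal U=[0,1]$. Take $q\ge2$ equally spaced nodes in $[\frac14,\frac34]$, including the endpoints. Let $u_1,\dots,u_N$ be the product grid, so that $N=q^k$, and let $\varphi_j$ be its tensor-product Lagrange polynomials. The denominators of the one-dimensional Lagrange polynomials have absolute value
$$\frac{i!\,(q-1-i)!}{(2(q-1))^{q-1}}\ge(4e)^{-(q-1)}.$$
Hence $|\varphi_j|+\|D\varphi_j\|\le e^{b_0q}$ on the complex neighborhood in Definition 2, for some $b_0=b_0(k,a)>0$.

Given $c_j$ and $B$ as in Lemma 8(b), and $\Gamma\ge4$, define the polynomial map
$$g(u)=\sum_{j=1}^N\varphi_j(u)^2\big(c_j+\Gamma B(u-u_j)\big).$$
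For $v\in\mathcal V$, the point $u=u_j+v/\Gamma$ lies in $\Omega$. At this point $|\varphi_j(u)^2-1|\le2e^{2b_0q}/\Gamma$, and $\varphi_i(u)^2\le e^{2b_0q}/\Gamma^2$ for $i\ne j$. Summing the $q^k$ terms gives a constant $b=b(k,a)>0$ such that
$$\|g(u_j+v/\Gamma)-c_j-Bv\|\le\rho e^{bq}/\Gamma,\qquad\sup\|g\|\le\rho\Gamma e^{bq},$$
where the supremum is over the complex neighborhood. Choose
$$q=\Big\lfloor\frac{\ln(M/\epsilon)}{4b+2}\Big\rfloor,\qquad\Gamma=e^{(b+1)q},\qquad\rho=\frac\epsilon{\sqrt{2C_3}}\Big(\frac q{C_3}\Big)^{k/(m-k)}.$$

For large $M/\epsilon$, we have $\epsilon\le\rho\le\sqrt{M\epsilon}$ and $\rho e^{-q}\le\epsilon/(C_3\sqrt n)$. The last inequality gives (13). Also $\sup\|g\|\le\rho\sqrt{M/\epsilon}\le M$, so $g$ is $(a,M)$-analytic. Finally,
$$N=C_3^k(2C_3\rho^2/\epsilon^2)^{(m-k)/2},$$
which implies (12). Lemma 8(b) gives a $\rho$-hard $(a,M)$-analytic GF, and (ii) follows. ∎

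## VI. Conclusions

We have determined the minimax error of CS with a GF of smoothness $s\ge1$, for every $m>k$, every $n\ge2m$, and all levels of noise and representation error, up to factors depending only on $s$. Least squares attains this error. Smoothness raises the stability exponent from $1-k/m$ to $1-k/(k+s(m-k))$, and analyticity leaves only a logarithmic loss, which cannot be removed.

Our converses concern sensing matrices whose law is fixed before the GF is chosen. We have not treated matrices designed for a given GF, nor the computational cost of solving (1).
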